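# ON THE KERNEL CONDITION FOR POINTWISE CONSISTENCY OF A RECURSIVE DENSITY ESTIMATOR FOR STATIONARY MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

*Key words and phrases :* Recursive estimation; $G_2$-condition; Almost everywhere convergence; Rokhlin lemma; Fisher information.

## Abstract

Mishra and Prakasa Rao (1995) showed that pointwise and $L_1$-consistency of Deheuvels' estimator go together for stationary Markov processes under the $G_2$-condition, for suitable bandwidths and a kernel with an integrable decreasing majorant. We study how far the kernel condition can be relaxed, for bounded kernels and nonincreasing bandwidths with partial sums of order $n^r$, $0<r<1$. For every such bandwidth sequence, and under every nonintegrable decreasing majorant, we construct a smooth kernel with all moments finite for which the estimator is strongly $L_1$-consistent but, for a generic density, almost surely unbounded at almost every point. For restricted densities, moments do suffice: a moment of order $s>0$ if $f\in L(\log L)^{1/(1+s)}$, and a logarithmic moment of order $1/p$ if $f\in L_p$, $1<p<\infty$. Examples with suitably chosen bandwidths from the same class show that both results are sharp.

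## 1. INTRODUCTION

Kernel estimators of a density can be consistent without any assumption on the density. For the recursive estimator of Deheuvels (1974) and independent data, Devroye and Györfi (1985), p. 194, proved that almost everywhere consistency and $L_1$-consistency are equivalent. Recursive estimators under mixing conditions were treated by Masry (1987), Tran (1989) and Györfi and Masry (1990). Mishra and Prakasa Rao (1995) carried the equivalence over to Markov processes satisfying the $G_2$-condition of Rosenblatt (1970). Both equivalence theorems require of the kernel $K$ that

$$\int_0^\infty \sup_{|x|\ge u}K(x)\,du<\infty. \tag{1.1}$$

Condition (1.1) comes from the theory of approximate identities; see Shapiro (1977). Cerdà and Sueiro (1983) showed that it is necessary for convergence at all Lebesgue points as the bandwidth tends to zero continuously. The corresponding condition for $f\in L_p$ is a Herz space condition (Feichtinger and Weisz (2006)), which a bounded kernel satisfies if it has a moment of order greater than $1/(p-1)$. These results do not say what a recursive estimator needs. It may fail on a null set, it uses one sequence of bandwidths, and it averages over that sequence, which tends to smooth the kernel. For lacunary sequences the majorant can be replaced by regularity of the kernel (Zo (1976)) or, for compact support and $p>1$, by Fourier decay (Duoandikoetxea and Rubio de Francia (1986)). See Seeger and Wright (2010) for related endpoint questions.

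Our first purpose is to show that averaging does not help: for every bandwidth sequence in the class (2.1) below, including $h_n=n^{-1/5}$, no weaker decreasing majorant can replace (1.1), even in combination with an arbitrarily strong moment condition. The construction uses the Rokhlin lemma for a group of dilations. This device comes from the treatment by del Junco and Rosenblatt (1979) of Marstrand's (1970) counterexample to Khinchin's conjecture.

Our second purpose is to find what a moment condition does give. For example, under (2.1), bounded kernels of finite variance are pointwise consistent on $L(\log L)^{1/3}$, and the exponent $1/3$ cannot be lowered. The proof needs neither regularity nor Fourier decay. It rests on an $L_p$ form of an inequality for Fisher information due to Lions and Toscani (1995); see also Bobkov (2024). To our knowledge these examples and thresholds are new even for independent observations.

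## 2. PRELIMINARIES

Let $\{X_n\}$ be a strictly stationary Markov process with marginal density $f$. Let $|H_n|_2$ be the norm of the operator $\varphi\mapsto E[\varphi(X_{n+1})\mid X_1=\cdot\,]$ on square integrable functions of mean zero.

**Definition 2.1.** The process satisfies $G_2(m,\alpha)$ if $|H_m|_2\le\alpha$, where $0<\alpha<1$.

We assume this throughout. It gives $|H_n|_2\le\alpha^{\lfloor n/m\rfloor}$, and it covers independent observations. A *kernel* is a bounded probability density. The estimator is

$$f_n(x)=\frac1{g_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_i}\Big),\qquad g_n=\sum_{i=1}^nh_i .$$

We assume that, for some $c_1,c_2>0$ and $0<r<1$,

$$h_n\ \text{is nonincreasing},\qquad c_1n^r\le g_n\le c_2n^r. \tag{2.1}$$

Mishra and Prakasa Rao (1995) take $3/4<r<1$. We have $nh_n\le g_n$, and $Anh_n\ge g_{An}-g_n\ge c_2n^r$ for a large fixed integer $A$. Hence

$$c_3n^{r-1}\le h_n\le c_2n^{r-1}. \tag{2.2}$$

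**Definition 2.2.** The estimator is *pointwise consistent* if $f_n(x)\to f(x)$ a.s. for almost all $x$. It *diverges* if $\limsup f_n(x)=\infty$ a.s. for almost all $x$.

For $L\ge0$ and $f\ge0$ write $L_h(u)=h^{-1}L(u/h)$ and

$$T_n^Lf=\frac1{g_n}\sum_{i=1}^nh_i\,L_{h_i}*f,\qquad T_*^Lf=\sup_nT_n^Lf .$$

Thus $Ef_n=T_n^Kf$. If $L$ is bounded and satisfies (1.1), and $f$ is integrable, then

$$T_n^Lf\to f\int L\quad\text{a.e.} \tag{2.3}$$

by Stein and Weiss (1971), Theorem I.1.25, and the Toeplitz lemma.

We denote the centred Hardy–Littlewood maximal operator by $\mathcal M$, and the distance from $y$ to the nearest integer by $\langle y\rangle$.

## 3. MAIN RESULTS

Each conclusion below holds for every $G_2$ process with the stated marginal density.

**Theorem 3.1 :** Let $\{h_n\}$ be any sequence satisfying (2.1), and let $\Gamma$ be positive and nonincreasing on $[0,\infty)$.

(a) For every kernel and every $f$, $\int|f_n-f|\to0$ a.s. If $\int\Gamma<\infty$ and $K(u)\le\Gamma(|u|)$, then $f_n$ is also pointwise consistent for every $f$.

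(b) Suppose $\int\Gamma=\infty$, and let $W\ge1$ be any nondecreasing function on $[0,\infty)$. Then there is an even $C^\infty$ kernel with

$$K(u)\le\Gamma(|u|),\qquad \int K(u)W(|u|)\,du<\infty,$$

such that $f_n$ diverges for all $f$ in a dense $G_\delta$ subset of the space of densities with the $L_1$ metric.

Part (a) is a routine extension of the known theorem and is included for comparison. In (b) one may take $\Gamma(u)=1/((e+u)\log(e+u))$ and $W(u)=e^{u^2}$. The kernel then satisfies $|u|K(u)\to0$ and has all exponential moments.

**Theorem 3.2 :** Under (2.1), $f_n$ is pointwise consistent in each of the following cases :

(a) for some $s>0$, $\ \int K(u)|u|^s\,du<\infty$ and $\int f\,\log^{1/(1+s)}(e+f)<\infty$;

(b) for some $1<p<\infty$, $\ \int K(u)\log^{1/p}(e+|u|)\,du<\infty$ and $\int f^p<\infty$.

**Theorem 3.3 :** Let $0<r<1$. In each of the following cases there are a nonincreasing sequence $h_n$ with $g_n/n^r\to1$, an even kernel $K$ and a density $f$ which meet the stated requirements and for which $f_n$ diverges.

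(a) Given $s>0$ and a nondecreasing $\psi\ge0$ with $\psi(u)=o(\log^{1/(1+s)}u)$ as $u\to\infty$, we require $\int K(u)|u|^sdu<\infty$ and $\int f\psi(f)<\infty$.

(b) Given $1<p<\infty$ and a nondecreasing $W\ge1$ with $W(u)=o(\log^{1/p}u)$ as $u\to\infty$, we require $\int K(u)W(|u|)du<\infty$ and $\int f^p<\infty$.

The bandwidths are arbitrary in Theorem 3.1 but are part of the construction in Theorem 3.3. So Theorem 3.2 is sharp for the class (2.1). We do not claim that it is sharp for each individual sequence, such as an exact power of $n$.

Four lemmas precede the proofs.

**Lemma 3.1 :** For every kernel, every $f$ and every $x$,

$$f_n(x)=T_n^Kf(x)+o\big(1+T_n^Kf(x)\big)\quad\text{a.s.}$$

**Proof :** Put $Y_i=K((x-X_i)/h_i)$ and $S_n=\sum_{i\le n}Y_i$. Since

$$|\operatorname{cov}(Y_i,Y_j)|\le\tfrac12\alpha^{\lfloor|i-j|/m\rfloor}(EY_i^2+EY_j^2)$$

and $0\le Y_i\le\sup K$, we have $\operatorname{var}S_n\le C\,ES_n$.

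If $ES_n$ is bounded, then $S_n$ is a.s. bounded, and both $f_n(x)$ and its mean tend to zero. Otherwise let $n_k$ be the first $n$ with $ES_n\ge k^2$, so that $ES_{n_k}=k^2+O(1)$. Chebyshev's inequality and the Borel–Cantelli lemma give $S_{n_k}/ES_{n_k}\to1$ a.s. As $S_n$ is nondecreasing, $S_n/ES_n\to1$ a.s. ∎

The next lemma says that a function of arbitrarily small mass can act, through $T_*$, as if it had the mass of its majorant.

**Lemma 3.2 :** Let $\chi\ge0$ be a nonzero $C^\infty$ function of compact support, and let $j\ge1$ and $\delta>0$. There are a $C^\infty$ function $L$ and a density $v$ such that $0\le L\le\chi$, $\int L\le\delta$, and

$$T_*^Lv(x)\ge\frac1{40j}\int\chi$$

for all $x\in[-j,j]$ outside a set of measure at most $\delta$.

**Proof :** *Step 1: the bandwidths.* Fix $0<\kappa<1$ with $c_2\kappa^r\le c_1/2$. Put $B_n=\{i:\kappa n<i\le n\}$ and $n(t)=\lceil e^{t/(1-r)}\rceil$. By (2.1) and (2.2) there is $D>0$ such that

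$$\sum_{i\in B_n}h_i\ge \frac{g_n}2,\qquad |\log(1/h_i)-t|\le D\quad(t\ge0,\ i\in B_{n(t)}). \tag{3.1}$$

Choose $t_0\geq0$ so large that, with $n_0=n(t_0)$, we have $h_i<1$ and $\chi_{h_i}=0$ off $[-1,1]$ for all $i>\kappa n_0$. Let $0<\varepsilon<1$, $P=2D/\varepsilon$ and $N=n(t_0+P)$.

*Step 2: a compact group.* Let $\mathbb F$ be the countable subfield of $\mathbb R$ generated by the $h_i$. Let $G$ be the dual of the discrete additive group $\mathbb F$, written additively. It is an infinite compact metrizable group, with Haar probability $\mu$.

A nonzero $\lambda\in\mathbb F$ acts on $G$ by $(\lambda\omega)(q)=\omega(\lambda q)$. This is a continuous automorphism, so it preserves $\mu$. If $\lambda\ne1$ it fixes only $0$, because $(\lambda-1)\mathbb F=\mathbb F$.

Define the homomorphism $\iota:\mathbb R\to G$ by $\iota(y)(q)=e^{\mathrm iqy}$. Then $\iota(\lambda y)=\lambda\iota(y)$. For $F\in C(G)$ and $\varphi\in L_1(\mathbb R)$,

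$$\int\varphi(x-z)F(\iota(\nu z))\,dz\to\int\varphi\int F\,d\mu\quad\text{as }\nu\to\infty,\text{ uniformly in }x. \tag{3.2}$$

For a character $F(\omega)=\omega(q)$ this is the Riemann–Lebesgue lemma, and the characters span a dense subspace of $C(G)$.

*Step 3: a small set which captures whole blocks.* The multiplicative group generated by $h_1,\dots,h_N$ is isomorphic to $\mathbb Z^d$ for some $d\ge1$, and it acts freely on $G\setminus\{0\}$. Choose a cube $\Sigma$ in it so large that all but a fraction $\varepsilon$ of the $\lambda\in\Sigma$ satisfy $\lambda/h_i\in\Sigma$ for all $i\le N$.

The Rokhlin lemma (Conze (1972), Katznelson and Weiss (1972)) states that, for a free measure preserving action of $\mathbb Z^d$ on a nonatomic standard probability space and any cube, some measurable set has translates by the cube which are disjoint and cover measure at least $1-\varepsilon$. Let $Z$ be such a set for $\Sigma$. Put $\theta=\log\lambda$ on $\lambda Z$ for $\lambda\in\Sigma$, and $\theta=0$ elsewhere. On a set $G_0$ with $\mu(G_0)\ge1-2\varepsilon$,

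$$\theta(h_i^{-1}\omega)=\theta(\omega)+\log(1/h_i)\quad\text{for all }i\le N. \tag{3.3}$$

By averaging over $a\in[0,P]$ we find $a$ such that

$$S=\{\omega:\operatorname{dist}(\theta(\omega)-a,\,P\mathbb Z)\le D\}$$

has $\mu(S)\le2D/P=\varepsilon$. For a function $F$ on $G$ put

$$F^*(\omega)=\max_{n_0\le n\le N}\frac1{g_n}\sum_{i\in B_n}h_iF(h_i^{-1}\omega).$$

Given $\omega\in G_0$, take $t\in[t_0,t_0+P]$ with $\theta(\omega)+t-a\in P\mathbb Z$. By (3.1) and (3.3), $h_i^{-1}\omega\in S$ for every $i\in B_{n(t)}$. Hence $1_S^*\ge1/2$ on $G_0$.

Choose a trigonometric polynomial $k$ on $G$ with $0\le k\le1$ and $\|k-1_S\|_1\le\varepsilon/N$. Then $\|k^*-1_S^*\|_1\le\varepsilon$, so

$$\int k\,d\mu\le2\varepsilon,\qquad\int(\tfrac12-k^*)_+\,d\mu\le2\varepsilon. \tag{3.4}$$

*Step 4: return to the line.* By uniform continuity there is a neighbourhood $U$ of $0$ such that

$$|k(\omega-h_i^{-1}\omega')-k(\omega)|\le\tfrac18\qquad(\omega\in G,\ \omega'\in U,\ i\le N).$$

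Let $b\ge0$ be continuous and supported in $U$, with $\int b\,d\mu=1$. Define

$$L(u)=\chi(u)\,k(\iota(\nu u)),\qquad v(z)=c_\nu\,1_{[-2j,2j]}(z)\,b(\iota(\nu z)),$$

where $c_\nu$ makes $v$ a density. By (3.2), $c_\nu\to1/(4j)$. By (3.2) and (3.4), the following hold for large $\nu$ :

(i) $\int L\le3\varepsilon\int\chi$;

(ii) $k^*(\iota(\nu x))\ge1/4$ on $[-j,j]$ outside a set of measure at most $20j\varepsilon$;

(iii) $\chi_{h_i}*v(x)\ge(5j)^{-1}\int\chi$ for $|x|\le j$ and $\kappa n_0<i\le N$.

If $v(z)>0$ then $\iota(\nu z)\in U$. Therefore, for $i\le N$,

$$\begin{aligned}L_{h_i}*v(x)&=\int\chi_{h_i}(x-z)\,k\big(h_i^{-1}\iota(\nu x)-h_i^{-1}\iota(\nu z)\big)\,v(z)\,dz\\&\ge\big(k(h_i^{-1}\iota(\nu x))-\tfrac18\big)_+\ \chi_{h_i}*v(x).\end{aligned}$$

Summing over $B_n$ and using (iii), we get for $|x|\le j$

$$T_*^Lv(x)\ge\big(k^*(\iota(\nu x))-\tfrac18\big)\frac1{5j}\int\chi .$$

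With $\varepsilon$ small, the lemma follows from (i) and (ii). ∎

**Lemma 3.3 :** Let $L$ be a bounded density vanishing off $[-1,1]$, and put $\ell=1+\log(2\|L\|_\infty)$. Let $\{t_k\}$ be a positive sequence with at most $Q$ terms in any interval $[t,2t]$. Let $f\ge0$ be bounded with compact support. Put

$$w=f,\quad\Phi(u)=\frac{u^p}{p(p-1)}\quad(1<p\le2);\qquad w=1+f,\quad\Phi(u)=u\log u\quad(p=1).$$

Then, with $v_k=L_{t_k}*w$ and any $\Lambda\ge4$,

$$\Big(\int_{2/\Lambda}^1(1-u)u^{p-2}du\Big)\sum_k\int_{\{v_k>\Lambda\mathcal Mw\}}v_k^p\ \le\ 102\,Q\,\ell\int\Phi(w).$$

**Proof :** We may assume $\int f>0$. Let $P_\tau$ be convolution with $\phi_\tau(x)=(4\pi\tau)^{-1/2}e^{-x^2/4\tau}$, and put $I_p(u)=\int u^{p-2}(u')^2$.

If $u_0\ge0$ is bounded with compact support, then $P_\tau u_0$ has Gaussian decay, and its derivatives are bounded by polynomial multiples of $P_\tau u_0$, locally uniformly in $\tau>0$. This justifies the differentiations and integrations by parts below.

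*Step 1: two monotone functions.* The function $(y,z)\mapsto y^{p-2}z^2$ is convex on $y>0$ for $1\le p\le2$. So convolution with a probability density does not increase $I_p$. In particular

$$A(\tau)=I_1(P_\tau L),\qquad B(\tau)=I_p(P_\tau w)$$

are nonincreasing. Since $\Phi''(u)=u^{p-2}$, they are the negatives of the derivatives of $\int P_\tau L\log P_\tau L$ and $\int\Phi(P_\tau w)$.

The first of these integrals is at most $\log\|L\|_\infty$. At $\tau=1$ it is at least $-\frac12\log(6\pi e)$, because $P_1L$ has variance at most $3$. The second is nonnegative. As $\ell\ge1$, we obtain

$$\int_0^1A\le2\ell,\qquad\int_0^\infty B\le\int\Phi(w). \tag{3.5}$$

*Step 2: a second derivative.* Fix $t>0$. Put $v=L_t*w$ and $\mathcal E(\tau)=\int\Phi(P_\tau v)$. With $u=P_\tau v$ we have $\mathcal E'=-I_p(u)$, and integration by parts gives

$$\mathcal E''=2\int u^{p-2}(u'')^2-\frac{(2-p)(3-p)}3\int u^{p-4}(u')^4\le2\int u^{p-2}(u'')^2 .$$

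Now $P_{2\tau}v=a*c$, where $a=P_\tau L_t$ and $c=P_\tau w$. Let $V$ have density $a$. For fixed $x$ put

$$\rho=(a'/a)(V),\qquad\sigma=(c'/c)(x-V),\qquad Y=c(x-V).$$

Then $(a*c)(x)=EY$ and $(a*c)''(x)=(a'*c')(x)=E\rho\sigma Y$. Hölder's inequality with weights $\frac{2-p}2,\frac{p-1}2,\frac{p-1}2,\frac{2-p}2$ gives

$$(E\rho\sigma Y)^2\le(EY)^{2-p}\,(E\rho^2)^{p-1}\,(E\sigma^2Y^p)^{p-1}\,(E\rho^2\sigma^2Y^p)^{2-p}.$$

Here $E\rho^2=I_1(a)$, $\int E\sigma^2Y^p\,dx=I_p(c)$ and $\int E\rho^2\sigma^2Y^p\,dx=I_1(a)I_p(c)$. Hölder's inequality in $x$ therefore yields

$$\int(a*c)^{p-2}\big((a*c)''\big)^2\le I_1(a)I_p(c).$$

(The case $p=1$ is the inequality of Lions and Toscani.) Since $I_1(a)=t^{-2}A(\tau/t^2)$, we have

$$\mathcal E''(2\tau)\le2t^{-2}A(\tau/t^2)B(\tau).$$

Also $-\mathcal E'\le B$, and $\mathcal E$ is continuous at $0$. Taylor's formula at $2t^2$ gives

$$\Delta(t):=\mathcal E(0)-\mathcal E(2t^2)\le2t^2B(2t^2)+8\int_0^{t^2}\frac\tau{t^2}A\Big(\frac\tau{t^2}\Big)B(\tau)\,d\tau .$$

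*Step 3: summation over scales.* If $F\ge0$ is nonincreasing, then $yF(y)\le2\int_{y/2}^yF$. So if at most $Q$ of the $y_k$ lie in any $[y,2y]$, then $\sum_{y_k\le z}y_kF(y_k)\le2Q\int_0^zF$. Apply this to $B$ with $y_k=2t_k^2$, and to $A$ with $y_k=\tau/t_k^2$ and $z=1$. By (3.5),

$$\sum_k\Delta(t_k)\le(2Q+32Q\ell)\int\Phi(w)\le34\,Q\ell\int\Phi(w). \tag{3.6}$$

*Step 4: a lower bound for $\Delta$.* Put

$$\Psi(y,z)=\Phi(y)-\Phi(z)-\Phi'(z)(y-z)=\int_z^y(y-u)u^{p-2}du\ \ge0 .$$

Integrating first in $x$, we see that

$$\Delta(t)=\iint\phi_{2t^2}(x-y)\,\Psi\big(v(x),P_{2t^2}v(y)\big)\,dx\,dy .$$

The function $z\mapsto\sup_{|e|\le2t}\phi_{2t^2}(z+e)$ is even and nonincreasing in $|z|$, and its integral is $1+4/\sqrt{8\pi}<2$. Hence $P_{2t^2}v(y)\le2\mathcal Mw(x)$ whenever $|x-y|\le t$. If also $v(x)>\Lambda\mathcal Mw(x)$, then

$$\Psi\big(v(x),P_{2t^2}v(y)\big)\ge v(x)^p\int_{2/\Lambda}^1(1-u)u^{p-2}du .$$

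Since $\int_{-t}^t\phi_{2t^2}>1/3$, the lemma follows from (3.6). ∎

**Lemma 3.4 :** Let $L$ be a bounded density vanishing off $[-R,R]$, and put $\ell=1+\log(2R\|L\|_\infty)$. For integrable $f\ge0$, $1<p<\infty$ and $\Lambda\ge4$,

$$\|T_*^Lf\|_p\le C_p\,\ell^{1/p}\|f\|_p, \tag{3.7}$$

$$\int\big(T_*^Lf-C\Lambda(1+\mathcal Mf)\big)_+\le\frac{C\ell}{\log\Lambda}\int f\log(e+f). \tag{3.8}$$

Here $C$ depends only on $\{h_n\}$, and $C_p$ only on $\{h_n\}$ and $p$.

**Proof :** By monotone convergence we may take $f$ bounded with compact support. Choose indices $i_k$ independently and uniformly from $[2^k,2^{k+1})$, $k\ge0$. By (2.2), $\sum_{2^k\le n}2^kh_{2^k}\le Cg_n$. Hence

$$T_*^Lf\le C\sup_kE\,L_{h_{i_k}}*f\le C\,E\sup_kL_{h_{i_k}}*f .$$

By (2.2) again, Lemma 3.3 applies to the density $RL(R\,\cdot)$ and $t_k=Rh_{i_k}$, with $Q$ depending only on $\{h_n\}$. In its notation,

$$\sup_kL_{h_{i_k}}*f\le\Lambda\mathcal Mw+\Big(\sum_kv_k^p\,1_{\{v_k>\Lambda\mathcal Mw\}}\Big)^{1/p}.$$

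The integral $\int_{2/\Lambda}^1(1-u)u^{p-2}du$ is at least $1/8$. So (3.7) for $p\le2$ follows, with $\Lambda=4$, from Minkowski's inequality and the maximal theorem. For $p>2$, use $(T_*^Lf)^{p/2}\le T_*^L(f^{p/2})$ and the case $p=2$.

For $p=1$ the same integral is at least $\frac18\log\Lambda$, and $\Phi(1+f)\le2f\log(e+f)$. This gives (3.8). ∎

**Proof of Theorem 3.1 :** (a) Applying (2.3) to $K1_{[-R,R]}$ and letting $R\to\infty$ gives $\liminf T_n^Kf\ge f$ a.e. By Lemma 3.1 and Fubini's theorem, almost surely $\liminf f_n\ge f$ a.e. Hence $\int|f_n-f|=2\int(f-f_n)_+\to0$ a.s. The second assertion follows from (2.3) and Lemma 3.1.

(b) Since $\int\Gamma=\infty$, there are $C^\infty$ functions $0\le\chi^j\le\Gamma$, $j\ge0$, supported in disjoint compact intervals of $(0,\infty)$ which tend to infinity, with

$$\int\chi^0=\tfrac12,\qquad\int\chi^j=40j^22^j\quad(j\ge1).$$

For $j\ge1$ apply Lemma 3.2 to $\chi^j$, obtaining $L^j$ and $v_j$. Take $\delta\le2^{-j}$ so small that $\int L^jW\le2^{-j-1}$. Let $L^0=c\chi^0$, where $c\in[0,1]$ is chosen so that $\sum_{j\ge0}\int L^j=1/2$. Put

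$$K(u)=\sum_{j\ge0}L^j(|u|),\qquad f^\circ=\sum_{j\ge1}2^{-j}v_j .$$

Then $K$ is an even $C^\infty$ kernel satisfying both bounds. Moreover $T_*^Kf^\circ\ge j$ on $[-j,j]$ outside a set of measure at most $2^{-j}$. By the Borel–Cantelli lemma, $f^\circ$ belongs to the set $\mathcal B$ of densities with $T_*^Kf=\infty$ a.e.

The set $\mathcal B$ is dense, since it contains $(1-\varepsilon)f+\varepsilon f^\circ$ for every density $f$ and $0<\varepsilon<1$. Also

$$\mathcal B=\bigcap_{j\ge1}\Big\{f:\ \big|\{x\in[-j,j]:T_*^Kf(x)>j\}\big|>2j-1/j\Big\}.$$

Each set on the right is open, by Fatou's lemma and the continuity of $f\mapsto T_n^Kf(x)$ on $L_1$.

Finally, each $T_n^Kf$ is bounded. So $\limsup T_n^Kf=\infty$ a.e. for $f\in\mathcal B$, and $f_n$ diverges by Lemma 3.1. ∎

**Proof of Theorem 3.2 :** It suffices to write $K=\sum_{j\ge0}K^j$, with $K^j\ge0$ of compact support, in such a way that

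$$\sum_jT_*^{K^j}f<\infty\quad\text{a.e.} \tag{3.9}$$

Indeed, (2.3) and dominated convergence in $j$ then give $T_n^Kf\to f$ a.e., and Lemma 3.1 applies. We take $K^0=K1_{\{|u|\le R_0\}}$ and $K^j=K1_{\{R_{j-1}<|u|\le R_j\}}$, and write $\varepsilon_j=\int K^j$. Constants may now depend on $K$, $s$ and $p$.

(a) Let $R_j=2^j$, $\beta=1/(1+s)$ and $\lambda=\log(e+f)$. Put

$$a_j=2^{-j}+\sum_{i\ge0}2^{-|i-j|}\,2^{is}\varepsilon_i,\qquad d_j=2^{j(1+s)}/a_j .$$

Then $\sum a_j<\infty$ and $a_{j+1}\le2a_j$, so $d_{j+1}\ge2^sd_j$. Split $f=u_j+w_j$, where $u_j=f1_{\{\lambda\le d_j\}}$.

Add to $K^j$ a nonnegative multiple of $1_{[-2^j,2^j]}$ so that its mass becomes $a_j2^{-js}$. After normalization this is a density with $\ell\le C(j+1)$, since $a_j\ge2^{-j}$. By (3.8) with $\Lambda=2^{js+2}$,

$$T_*^{K^j}u_j\le Ca_j(1+\mathcal Mf)+D_j,\qquad \|D_j\|_1\le Ca_j2^{-js}\int_{\{\lambda\le d_j\}}f\lambda .$$

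We have $a_j2^{-js}=a_j^\beta d_j^{\beta-1}$, and $d_j$ grows at least geometrically. Hence

$$\sum_j\|D_j\|_1\le C\int f\lambda\sum_{j:\,d_j\ge\lambda}d_j^{\beta-1}\le C\int f\lambda^\beta<\infty .$$

Thus $\sum_jT_*^{K^j}u_j<\infty$ a.e.

For the other part, $T_*^{K^j}w_j\le C2^j\mathcal Mw_j$. Write

$$2^j\|w_j\|_1=a_j^\beta b_j,\qquad b_j=d_j^\beta\int_{\{\lambda>d_j\}}f .$$

Geometric growth gives $\sum b_j\le C\int f\lambda^\beta<\infty$. Let $q=1/(1+\beta)<1$, so that $\beta q=1-q$. Since $\mathcal M$ is of weak type $(1,1)$, Kolmogorov's inequality and Hölder's inequality give, for each bounded interval $I$,

$$\int_I\sum_j(2^j\mathcal Mw_j)^q\le C_I\sum_ja_j^{1-q}b_j^q<\infty .$$

So $\sum_j2^j\mathcal Mw_j<\infty$ a.e., and (3.9) follows.

(b) Let $R_j=\exp(2^j)$, so that $\sum2^{j/p}\varepsilon_j<\infty$. By (3.7), whenever $\varepsilon_j>0$,

$$\|T_*^{K^j}f\|_p\le C\varepsilon_j\big(2^j+\log(1/\varepsilon_j)\big)^{1/p}\|f\|_p .$$

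The coefficient is at most $C2^{j/p}\varepsilon_j$ if $\varepsilon_j\ge1/R_j$, and at most $CR_j^{-1/2}$ otherwise. These norms are therefore summable, which gives (3.9). ∎

**Proof of Theorem 3.3 :** Both examples are built in stages $j=1,2,\dots$. Stage $j$ uses a large integer $N=N_j$ and the levels $2N<l\le3N$. Different stages use disjoint sets of levels.

For a level $l$ of stage $j$, let $J_l$ be the image of $[(1-\frac1{2j})2^l,\,2^l]$ under $y\mapsto ry^{r-1}$. We shall choose $t_l\in J_l$, and we set

$$h_i=t_l\quad\text{for }(1-\tfrac1{2j})2^l<i\le2^l .$$

For all other $i$ we set $h_i=ri^{r-1}$. Whatever the choices, $h_n$ is nonincreasing, $h_n\sim rn^{r-1}$ and $g_n\le2n^r$. Hence $g_n/n^r\to1$, and

$$T_{2^l}^Kf\ge\frac r{4j}\,K_{t_l}*f. \tag{3.10}$$

At stage $j$ we construct functions $0\le K^j\le1$ and $v_j\ge0$ with $\int K^j\le2^{-j-1}$ and $\int v_j\le2^{-j}$. The $K^j$ have disjoint supports in $(1,\infty)$, and

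$$\max_{2N<l\le3N}(K^j)_{t_l}*v_j(x)\ge j^2 \tag{3.11}$$

on $[-j,j]$ outside a set of measure $O(j4^{-j})$. We then put

$$K(u)=c\,1_{[-1,1]}(u)+\sum_jK^j(|u|),\qquad f=c'1_{[0,1]}+\sum_jv_j,$$

where $c,c'\in[0,1]$ make these densities. By (3.10), (3.11), the Borel–Cantelli lemma and Lemma 3.1, $f_n$ diverges. It remains to carry out stage $j$ so that the integrability requirements hold.

(a) Let $R$ be a large integer, and put

$$\sigma=2^{-j-3}(2R)^{-1-s},\qquad N=\lceil4^j/\sigma\rceil,\qquad\nu=\lceil8^N/r\rceil .$$

For large $R$ the reciprocals of the points of each $J_l$ fill an interval of length at least $1$. So we can choose $t_l=1/q_l\in J_l$ with $q_l$ an integer. Then $q_l\le\nu$, and $2Rt_l\le1$ for large $R$. Let $K^j$ be the indicator of

$$\{u\in[R,2R]:\langle\nu u\rangle\le2\sigma\},$$

and let $v_j=A_j1_{F_j}$, where

$$F_j=\{z:|z|\le j+1,\ \langle\nu z\rangle\le\sigma/\nu\},\qquad A_j=\frac{j^2\nu}{\sigma R}.$$

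Then

$$\int K^j\le\int K^j(u)u^sdu\le2^{-j-2},\qquad\int v_j=\frac{4j^2(j+1)}R .$$

Suppose $|x|\le j$ and $\langle q_l\nu x\rangle\le\sigma$. For $z\in F_j$ we have $\langle\nu(x-z)/t_l\rangle\le2\sigma$. So $K^j((x-z)/t_l)=1$ for all $z\in F_j\cap[x-2Rt_l,\,x-Rt_l]$. This interval lies in $[-j-1,j+1]$, and its length is at least one period $1/\nu$. It therefore meets $F_j$ in measure at least $Rt_l\sigma/\nu$. Thus

$$(K^j)_{t_l}*v_j(x)\ge A_jR\sigma/\nu=j^2 .$$

We check that most $x$ have such a level $l$. On the circle $\mathbb R/\mathbb Z$ the set $S_l=\{y:\langle q_ly\rangle\le\sigma\}$ consists of $q_l$ arcs of total length $2\sigma$. An arc of length $a$ meets $S_{l'}$ in measure at most $2\sigma(a+1/q_{l'})$. So for $l<l'$,

$$|S_l\cap S_{l'}|\le4\sigma^2+2\sigma\,q_l/q_{l'},\qquad q_l/q_{l'}\le2\cdot2^{-(1-r)(l'-l)} .$$

Hence $\sum_l1_{S_l}$ has mean $2\sigma N\ge4^j$, and variance at most $C_r$ times its mean. By Chebyshev's inequality it vanishes on a set of measure at most $C_r4^{-j}$. Taking $y=\nu x$ proves (3.11).

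For fixed $j$ and $R\to\infty$, we have $A_j\to\infty$ and $\log A_j=O(R^{1+s})$. So $\psi(2A_j)=o(R)$. Choose $R$ so large that

$$A_j\ge2A_{j-1}\quad(A_0=1),\qquad\big(1+\psi(2A_j)\big)\int v_j\le2^{-j}.$$

Almost every point lies in only finitely many $F_j$. If $F_j$ is the last of these, then $f\le2A_j$ at that point. Therefore

$$\int f\psi(f)\le\psi(1)+2\sum_j\psi(2A_j)\int v_j<\infty .$$

(b) Here we use a distant bump, as in the classical shifted maximal function (cf. Stein (1993), Chapter II). Let $N$ be large and $R=\lceil2^{7N(1-r)/4}\rceil$. For $2N<l\le3N$ and large $N$,

$$R^2|J_l|\ge1,\qquad R\max J_l\le1/N .$$

So we can choose $t_l\in J_l$ with $R^2t_l\in l/N+\mathbb Z$. Put $\varepsilon=2^{-j-1}/W(R+1)$ and

$$K^j=\varepsilon1_{[R,R+1]},\qquad v_j=j^2\varepsilon^{-1}1_{F_j},\qquad F_j=\{z:|z|\le j+1,\ \langle Rz\rangle\le2/N\}.$$

Given $|x|\le j$, take a level $l$ with $\langle Rx-l/N\rangle\le1/N$. For $u\in[R,R+1]$ we have $t_lu\le1$ and

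$$\langle R(x-t_lu)\rangle\le\langle Rx-R^2t_l\rangle+Rt_l\le2/N .$$

Thus $x-t_lu\in F_j$, and (3.11) holds with no exceptional set.

Finally $\int K^jW\le2^{-j-1}$. Since $\log R=O(N)$, for fixed $j$ we have

$$\int v_j\le\int v_j^p=C_j\,W(R+1)^p/N\to0\quad\text{as }N\to\infty .$$

Choose $N$ so large that $\|v_j\|_p\le2^{-j}$. Then $f\in L_p$ and $\int K(u)W(|u|)du<\infty$. ∎
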